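# Universal Approximation of Alias-Free Networks: Sharp Up-Sampling Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Alias-free convolutional networks combine ideal interpolation, polynomial activations and low-pass filters, and so commute exactly with all shifts, including fractional ones. The filters discard information in every layer, and it was not known whether these networks are universal at any fixed resolution. We prove that they are, and we determine the resolution they need.

Let the input have bandwidth $N$ in $d$ dimensions, and let the activation have degree $p\ge2$. For $d\le2$, hidden bandwidth $N$ suffices. For $d=3$, the least sufficient hidden bandwidth is exactly $2N$ if $p=2$, $\lfloor4N/3\rfloor$ if $p=3$, and $N$ if $p\ge4$. In general, for large $N$, it is $\Theta(N(1+\sqrt d\,p^{-1/d}))$ with absolute constants. The lower bounds hold at every depth and width. We also show that a coarse-to-fine alias-free generator is universal with one nonlinear block at each scale after the first.

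## 1 Introduction

Ordinary convolutional networks are not equivariant to fractional shifts, because down-sampling and pointwise nonlinearities cause aliasing [Zha19, KAL+21]. Michaeli, Michaeli and Soudry [MMS23] removed aliasing entirely. Their network up-samples each feature map, applies a quadratic activation, and filters the result back to the original band. It is provably shift-invariant and competitive on ImageNet.

The authors of [MMS23] raise the concern that polynomial activations may limit expressive power. They address it by citing the universality of deep, unconstrained polynomial networks [KL20]. That theorem does not cover their layers, where a product survives only if its frequency stays inside the band. Universality theorems for other band-limited models avoid this difficulty by letting the resolution grow with the accuracy [KLM21, RMR+23]. Two questions remain.

1. **Universality at fixed resolution.** Can alias-free networks of one fixed resolution approximate every continuous shift-equivariant map?
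2. **The necessary up-sampling.** If so, how far above the input resolution must they work, and can a higher activation degree replace up-sampling?

Write $M^*(d,p,N)$ for the least hidden bandwidth at which the networks are universal. Our results are the following.

- **An exact criterion (Theorem 4.4).** Universality is equivalent to a combinatorial condition on sums of frequencies.
- **Exact thresholds for signals, images and volumes (Theorem 5.4).** For every $N\ge1$, the value of $M^*$ is given by this table.

| | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| $d=1,2$ | $N$ | $N$ | $N$ |
| $d=3$ | $2N$ | $\lfloor4N/3\rfloor$ | $N$ |

- **A tight law in all dimensions (Theorem 6.5).** For $N\ge4pd^{3/2}$, we have $M^*=\Theta(N(1+\sqrt d\,p^{-1/d}))$. Thus even a degree exponential in $d$ saves only a constant factor.
- **Universality of next-scale pyramids (Theorem 7.1).** After a network at bandwidth $O(\sqrt dN)$, each finer scale needs only one up-interpolation and one block with $1\times1$ convolutions.

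The question of how up-sampling affects universality is raised in the analysis of Visual Autoregressive (VAR) Transformers by Chen, Li, Liang, Shi and Song [CLL+25]. They view the model as an alternation of fixed linear interpolations and trainable nonlinear blocks. They assume that the target factors in the same way, and match the factors one at a time using a contextual mapping property. Theorem 7.1 is modeled on their result, but here the factorization has to be proved. Its factors are products of Fourier modes, and the up-sampling threshold is the bandwidth at which such factorizations begin to exist.

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the criterion. Sections 5 and 6 apply it in low and in arbitrary dimension. Section 7 treats pyramids, and Section 8 concludes.

## 2 Related Work

**Alias-Free and Multi-Scale Models.** Zhang [Zha19] filters before down-sampling. Karras et al. [KAL+21] also resample around each nonlinearity, and [MMS23] makes this exact with polynomials. Next-scale prediction was introduced in [TJY+24]. Its analysis in [CLL+25] imposes neither equivariance nor band limits.

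**Universality of Equivariant Networks.** The results of [PV20, LSL22] concern shifts by whole pixels. Yarotsky [Yar22] treats continuous shifts in the limit of vanishing grid spacing. His charge-conserving networks multiply features while balancing one-dimensional rotation charges, which is the mechanism behind our case $d=1$. The operators of [LLS23] need few Fourier modes, but their hidden features are not band-limited. For rotations, the theorems of [DM21, LLP+26] let the band limit depend on the accuracy. The bispectrum determines a signal up to shift when its Fourier coefficients do not vanish [BBM+18], whereas uniform approximation must also handle sparse spectra. We know of no earlier lower bound on the up-sampling that alias-free networks need.

**Vector Balancing.** We use Spencer's theorem [Spe85]. Lemma 6.3 adapts the polytope argument behind the Steinitz lemma [GS80] and the pigeonholing of partial sums used in integer programming [EW20]. The scale $d^{d/2}$ that appears in Theorem 6.5 is familiar from indecomposable hypergraphs [AV97].

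## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 defines the networks, and Section 3.3 gives two basic tools.

### 3.1 Notations

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $\Lambda_N=\{\xi\in\mathbb Z^d:\|\xi\|_\infty\le N\}$. Let $\mathcal B_N^c$ be the space of functions $u:\mathbb T^d\to\mathbb R^c$ of the form
$$u(x)=\sum_{\xi\in\Lambda_N}\widehat u(\xi)e^{\mathrm i\xi\cdot x},$$
with the supremum norm. Such a function is equivalent to its samples on a regular grid of $(2N+1)^d$ points. The shift by $t\in\mathbb T^d$ is $(T_tu)(x)=u(x+t)$. A map is *equivariant* if it commutes with every $T_t$. The filter $P_M$ deletes all frequencies outside $\Lambda_M$. Throughout, $N\ge1$ and $\sigma$ is a fixed real polynomial of degree $p\ge2$.

**Fact 3.1.** For $h\ge0$, at most $(2e(h+1))^d$ points $y\in\mathbb Z^d$ satisfy $\|y\|_1\le dh$.

Indeed, their number is at most $2^d\binom{\lfloor dh\rfloor+d}{d}$, and $\binom nd\le(en/d)^d$.

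### 3.2 Alias-Free Blocks

A *convolution* is a linear equivariant map $K:\mathcal B_M^a\to\mathcal B_M^{a'}$. It multiplies each Fourier coefficient by a matrix, and on the grid it is a circular convolution. It is $1\times1$ if it applies one real matrix at every point. For $M\ge N$, the *up-interpolation* $\phi_{\rm up}:\mathcal B_N^c\to\mathcal B_M^c$ is the inclusion, which on samples is periodic sinc interpolation.

**Definition 3.2 (Alias-Free Network).** Let $M\ge\max\{N,N'\}$.

- A *block of bandwidth $M$* is a map $\mathsf{AF}(v)=P_M\,\sigma(Kv+b)$, where $K$ is a convolution and $b$ is a constant vector.
- A *network of bandwidth $M$* from $\mathcal B_N^c$ to $\mathcal B_{N'}^{c'}$ is a map
$$\tau=P_{N'}\circ A\circ\mathsf{AF}_L\circ\cdots\circ\mathsf{AF}_1\circ\phi_{\rm up},$$
where $A$ is a convolution plus a constant. The depth $L\ge0$ and the channel counts are arbitrary.

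A block is evaluated exactly on a temporary grid about $(p+1)/2$ times finer [MMS23, Algorithm 1]. The number $M$ measures the resolution passed between blocks. Since low-pass filters are convolutions, the class contains multi-scale networks whose finest bandwidth is $M$. We do not model normalization layers.

**Definition 3.3 (Universality).** Bandwidth $M$ is *$(N,N')$-universal* if, for all $c,c'$, every continuous equivariant map $\mathcal B_N^c\to\mathcal B_{N'}^{c'}$ can be approximated uniformly on compact sets by networks of bandwidth $M$. We let $M^*(d,p,N)$ be the least $(N,N)$-universal bandwidth $M\ge N$.

The case $N'=0$ corresponds to invariant functions and global average pooling.

### 3.3 Monomial Waves

An *elementary wave* is a map $g(u)(x)=\widehat u_a(\xi)e^{\mathrm i\xi\cdot x}$, where $a$ is a channel and $\xi\in\Lambda_N$. Its conjugate is the elementary wave of frequency $-\xi$. A *monomial wave* is a product $g_1\cdots g_m$ of elementary waves, with $m\ge0$. Its frequency is $\xi_1+\dots+\xi_m$.

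A complex-valued map $G$ is *computable* at bandwidth $M$ if $(\operatorname{Re}G,\operatorname{Im}G)$ is a network of bandwidth $M$ with $N'=M$.

**Lemma 3.4 (One Block Computes a Polynomial).** Constants and elementary waves are computable. If $G_1,\dots,G_n$ are computable and $q$ is a polynomial of degree at most $p$, then $P_M\,q(G_1,\dots,G_n)$ is computable.

*Proof.* The real and imaginary parts of an elementary wave are convolutions, which gives the first claim.

The finite differences of $\sigma$ have degrees $p,p-1,\dots,0$. Hence translates of $\sigma$ span the univariate polynomials of degree at most $p$. Powers of linear forms span the homogeneous polynomials of each degree. So every real polynomial map $q$ of degree at most $p$ can be written as $q(y)=W'\sigma(Wy+b)$, and
$$P_M\,q(v)=W'P_M\,\sigma(Wv+b).\tag{1}$$
Taking $q$ to be the identity lets us pad networks to equal depth and run them in parallel. The second claim follows by applying (1) to real and imaginary parts. ∎

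Our constructions use convolutions other than $1\times1$ only to extract elementary waves. These convolutions are linear combinations of compositions of one-pixel shifts. Since blocks can pass the identity, all our positive results also hold with kernels of side three.

**Lemma 3.5 (Density).** Every continuous equivariant $F:\mathcal B_N^c\to\mathcal B_{N'}^1$ can be approximated uniformly on compact sets by real-valued linear combinations of monomial waves with frequencies in $\Lambda_{N'}$.

*Proof.* Enlarge the compact set to a closed ball, which is shift-invariant. Approximate $F$ there by a polynomial map $G$. Replace $G$ by the average of $T_{-t}\circ G\circ T_t$ over $t\in\mathbb T^d$. This does not increase the error, since $F$ is equivariant.

The map $G$ is a combination of terms $\widehat u_{a_1}(\xi_1)\cdots\widehat u_{a_m}(\xi_m)e^{\mathrm i\eta\cdot x}$ with $\eta\in\Lambda_{N'}$. Averaging keeps exactly the terms with $\eta=\sum_j\xi_j$. ∎

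Several output channels are handled in parallel.

## 4 When an Alias-Free Network is a Contextual Mapping

Section 4.1 describes which products a network can form. Section 4.2 shows that this determines both what it can approximate and which inputs it can distinguish.

### 4.1 Reachable Exponents

We identify a list $\Xi=(\xi_1,\dots,\xi_m)$ in $\Lambda_N$ with a $d\times m$ matrix, and write $e_j$ for the unit vectors of $\mathbb Z^m$. The *frequency* of $k\in\mathbb Z^m$ is $\Xi k$. We call $k$ a *relation* if $\Xi k=0$.

**Definition 4.1 (Reachability).** Fix $\Xi$, $p$ and $M\ge N$. The *reachable* vectors form the smallest subset of $\mathbb Z^m$ with these properties:

- It contains $0$ and every $\pm e_j$.
- It contains any sum of at most $p$ of its members whose frequency lies in $\Lambda_M$.

This set is symmetric, and all its frequencies lie in $\Lambda_M$. Since $p\ge2$, the reachable relations form a group, and adding a reachable relation preserves reachability.

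Call a list *reduced* if its entries are nonzero and distinct up to sign.

**Fact 4.2.** If some list has an unreachable vector of frequency $\eta$, then so does some reduced list.

*Proof.* Choose a maximal reduced sublist. For each index $j$ outside it, either $e_j$ or some $e_j\pm e_i$ with $i$ in the sublist is a reachable relation. Subtract multiples of these relations from the unreachable vector until it is supported on the sublist. It remains unreachable and keeps its frequency. ∎

For a reduced list and $\theta\in\mathbb T^m$, define
$$u_\theta(x)=\sum_{j=1}^m2\cos(\xi_j\cdot x+\theta_j),\qquad E_k(\theta,x)=e^{\mathrm i(k\cdot\theta+\Xi k\cdot x)}.$$

**Lemma 4.3 (Only Reachable Exponents Occur).** Let $\Xi$ be reduced and let $\tau$ be a network of bandwidth $M$ with one input channel. As a function of $(\theta,x)$, each channel of $\tau(u_\theta)(x)$ is a finite linear combination of the $E_k$ with $k$ reachable.

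*Proof.* The input is $\sum_j(E_{e_j}+E_{-e_j})$. Convolutions and filters multiply each $E_k$ by a scalar and mix channels. A bias adds a multiple of $E_0$. The activation creates terms $E_{k_1+\dots+k_s}$ with $s\le p$, and $P_M$ keeps only those with frequency in $\Lambda_M$. The claim follows by induction on depth. ∎

### 4.2 The Criterion

**Theorem 4.4 (Criterion for Universality).** For $M\ge\max\{N,N'\}$, the following are equivalent.

- (a) Bandwidth $M$ is $(N,N')$-universal.
- (b) For every list in $\Lambda_N$, every vector with frequency in $\Lambda_{N'}$ is reachable.
- (c) For every list in $\Lambda_N$ whose sum lies in $\Lambda_{N'}$, the all-ones vector is reachable.

If they fail, there is a single-channel target, bounded by $1$ on a compact set, on which every network has error at least $1/\sqrt2$.

*Proof.* **(a) implies (b).** Suppose that $k$ is unreachable and $\Xi k\in\Lambda_{N'}$. By Fact 4.2, we may assume that $\Xi$ is reduced. Let $g_j$ be the elementary wave of frequency $\xi_j$, and set
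$$F=\operatorname{Re}\Big(\prod_{k_j>0}g_j^{k_j}\prod_{k_j<0}\overline{g_j}^{\,-k_j}\Big).$$
This map is continuous and equivariant, and $F(u_\theta)=\operatorname{Re}E_k$. For every network $\tau$,
$$\sup_\theta\|\tau(u_\theta)-F(u_\theta)\|_\infty\ge\|\tau(u_\theta)-\operatorname{Re}E_k\|_{L^2(\theta,x)}\ge\|\operatorname{Re}E_k\|_{L^2(\theta,x)}=\frac1{\sqrt2}.$$
The first step uses the uniform probability measure on $(\theta,x)$. The second uses Lemma 4.3 and orthogonality, since neither $k$ nor $-k$ is reachable. The last uses $k\ne0$.

**(b) implies (c).** This is a special case.

**(c) implies (a).** By Lemma 3.5, it suffices to approximate a monomial wave $w=g_1\cdots g_m$ with frequency in $\Lambda_{N'}$. Let $\Xi$ list the frequencies of its factors.

We claim that every reachable $k$ equals $\alpha-\beta$ for nonnegative integer vectors $\alpha,\beta$ such that $\prod_jg_j^{\alpha_j}\overline{g_j}^{\beta_j}$ is computable. This holds for $0$ and $\pm e_j$. It passes to the sums in Definition 4.1 by Lemma 3.4, because the corresponding product has a single frequency in $\Lambda_M$ and is fixed by $P_M$.

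Apply the claim to the all-ones vector. It shows that $\rho w$ is computable for some $\rho=\prod_j|g_j|^{2\beta_j}$. Each $|g_j|^2$ is computable and constant in $x$, so multiplication by it preserves computability. Hence $\rho^nw$ is computable for all $n\ge1$.

Choose $C>0$ with $\rho\le C$ on the given compact set. Then
$$w_n=\big(1-(1-\rho/C)^n\big)w$$
is computable. The errors $\|w-w_n\|_\infty=(1-\rho/C)^n\|w\|_\infty$ are continuous in $u$. They decrease pointwise to zero, because $w$ vanishes wherever $\rho$ does. By Dini's theorem, the convergence is uniform. ∎

A contextual mapping gives distinct contexts distinct identifiers [YBR+20, CLL+25]. In our setting a context is an input up to shift. We say that bandwidth $M$ gives a *contextual mapping* if any two inputs that are not shifts of each other are separated by some network with $N'=0$.

**Corollary 4.5.** Bandwidth $M$ gives a contextual mapping if and only if every relation of every list in $\Lambda_N$ is reachable.

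*Proof.* If all relations are reachable, Theorem 4.4 lets us approximate the distance to any shift orbit, and so separate orbits.

Otherwise, some reduced list has a relation $k$ outside its group $\Gamma$ of reachable relations. Characters of $\mathbb Z^m/\Gamma$ separate points, so there is $\theta$ with $e^{\mathrm i\gamma\cdot\theta}=1$ for all $\gamma\in\Gamma$ and $e^{\mathrm ik\cdot\theta}\ne1$. By Lemma 4.3, every network with $N'=0$ agrees on $u_0$ and $u_\theta$. If $u_\theta=T_tu_0$, then $e^{\mathrm ik\cdot\theta}=e^{\mathrm i\Xi k\cdot t}=1$, a contradiction. ∎

## 5 Universality in Dimensions One, Two and Three

Section 5.1 shows that a few frequencies can always be merged, and Section 5.2 iterates this. Section 5.3 proves the matching lower bounds. In this section, put
$$\mu=\begin{cases}2N&d=3,\ p=2,\\ \lfloor4N/3\rfloor&d=3,\ p=3,\\ N&d\le2,\text{ or }d=3\text{ and }p\ge4.\end{cases}$$

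### 5.1 Merging a Few Frequencies

**Lemma 5.1 (Pair or Tetrahedron).** Suppose that:

- $d\le3$, and a list of at least two vectors in $\Lambda_N$ has sum zero;
- no two entries have their sum in $\Lambda_N$.

Then $d=3$, and there are four entries with the following property. In each coordinate their values are, in some order, $a,b,-a',-b'$, where $a,b,a',b'\in[0,N]$, $a+b>N$ and $a'+b'>N$. Moreover, $a+b$ and $a'+b'$ are the $\ell_\infty$ norms of the corresponding pair sums.

*Proof.* Give each entry its sign pattern in $\{+,-\}^d$. Assign signs to zero coordinates so that both signs occur in every coordinate. This is possible because the sum is zero. Entries with opposite patterns have their sum in $\Lambda_N$, so no two patterns are opposite.

If all patterns were within Hamming distance one of each other, there would be at most two of them. For $d\ge2$ some coordinate would then be constant, and for $d=1$ the two patterns would be opposite. So two patterns have distance at least two without being opposite. This forces $d=3$.

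After permuting and reflecting coordinates, these two patterns are $(+,-,-)$ and $(-,+,-)$. Some pattern ends in $+$ and is opposite to neither, so it is $(-,-,+)$ or $(+,+,+)$. Reflecting the first two coordinates if necessary, we may assume that it is $(-,-,+)$.

Let $A_1,A_2,A_3$ be the nonempty classes of entries with these three patterns. The only other possible patterns are $(+,+,+)$ and $(-,-,-)$.

Suppose that $(+,+,+)$ does not occur. By symmetry, assume that $A_1$ is the smallest class. Form $|A_1|$ disjoint pairs, each with one entry from $A_2$ and one from $A_3$. Such a pair has opposite signs in coordinates two and three. Its sum is outside $\Lambda_N$, so its first coordinate is less than $-N$. The entries of $A_1$ contribute at most $N|A_1|$ to the first coordinate, and all remaining entries contribute at most zero. The total is negative, a contradiction.

Now choose one entry from each of $A_1,A_2,A_3$ and one with pattern $(+,+,+)$. Each coordinate carries two plus signs and two minus signs. Each pair of these entries agrees in sign in exactly one coordinate. The pair sum has modulus at most $N$ in the other two, so its norm, which exceeds $N$, is attained in that coordinate. ∎

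**Lemma 5.2 (Merging a Tetrahedron).** The four entries in Lemma 5.1 have their sum in $\Lambda_N$. This sum can be formed by adding at most $p$ terms at a time, with all intermediate sums in $\Lambda_\mu$.

*Proof.* Each coordinate of the sum is a difference of two numbers in $(N,2N]$, which proves the first claim. For $p\ge4$, add all four entries at once. For $p=2$, add them in pairs.

For $p=3$, it suffices to find a pair or a triple whose sum has norm at most $4N/3$. Suppose there is none. There are four triples and three coordinates, so two triple sums exceed $4N/3$ in modulus in the same coordinate. The four moduli in that coordinate are
$$a+b-a',\qquad a+b-b',\qquad a'+b'-a,\qquad a'+b'-b.$$
The first two add up to $2(a+b)-(a'+b')<4N-4N/3=8N/3$. The same bound holds for the last two. One of the first two plus one of the last two is at most $2N$. So no two of them exceed $4N/3$, a contradiction. ∎

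### 5.2 Merging All Frequencies

**Lemma 5.3.** Let $d\le3$ and $M\ge\mu$. If a list in $\Lambda_N$ has its sum in $\Lambda_N$, then its all-ones vector is reachable.

*Proof.* We first show that every nonempty zero-sum list in $\Lambda_N$ labels the leaves of a tree with two properties:

- Every vertex has degree at most $p+1$.
- For every edge, the labels on either side have their sum in $\Lambda_\mu$.

For lists of length one, two or three, use a vertex, an edge or a star. For a longer list, Lemmas 5.1 and 5.2 give two or four entries whose sum lies in $\Lambda_N$. Replace them by their sum, and take a tree for the shorter list by induction. Then expand the new leaf into the addition tree of the replaced entries. Both properties are preserved.

Now let $\xi_1,\dots,\xi_m$ be the given list, with $m\ge1$. Append $\xi_0=-\sum_j\xi_j$, build the tree, and root it at the leaf $\xi_0$. Every other vertex has at most $p$ children. By induction from the leaves, the indicator vector of the leaves below each such vertex is reachable. At the child of the root, this is the all-ones vector. ∎

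### 5.3 The Exact Thresholds

**Theorem 5.4 (Universality for $d\le3$).** Let $d\le3$ and $0\le N'\le N\le M$. Bandwidth $M$ is $(N,N')$-universal if and only if $M\ge\mu$.

*Proof.* Sufficiency follows from Lemma 5.3 and Theorem 4.4.

For necessity, we need only treat $d=3$, $p\in\{2,3\}$ and $M<\mu$. Put $t=N$ if $p=2$, and $t=\lceil2N/3\rceil$ if $p=3$. Take
$$\xi_1=(t,t,t),\quad\xi_2=(t,-N,-N),\quad\xi_3=(-N,N,-N),\quad\xi_4=(-N,-N,N).$$
All coordinates have modulus at least $t$. Any two of these vectors agree in sign in one coordinate and disagree in the others. Hence $\|k\|_1=2$ implies $\|\Xi k\|_\infty\ge2t\ge\mu$.

Now let $p=3$ and $\|k\|_1=3$. If $k$ repeats an index or has mixed signs, its three terms have the same sign in some coordinate. Then $\|\Xi k\|_\infty\ge3t\ge\mu$. Otherwise $\pm\Xi k$ is a sum of three distinct entries, that is, one of
$$(t-2N,-N,-N),\quad(t-2N,t,t),\quad(2t-N,t-2N,t),\quad(2t-N,t,t-2N).$$
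Each has norm at least $2N-t=\lfloor4N/3\rfloor$.

So in both cases only $0$ and the $\pm e_j$ are reachable. Four vectors in $\mathbb Z^3$ have a nonzero integer relation, and it is none of these. Theorem 4.4 completes the proof. ∎

**Remark 5.5.** For $p=2$ the obstruction is a checkerboard. Below bandwidth $2N$, every invariant network gives the same output on
$$u=8\cos(Nx_1)\cos(Nx_2)\cos(Nx_3)\qquad\text{and}\qquad u-4\cos\big(N(x_1+x_2+x_3)\big),$$
although these are not shifts of each other.

**Remark 5.6.** In three dimensions, the temporary bandwidth $(p+1)M^*/2$ is $3N$ for $p=2$, about $8N/3$ for $p=3$, and $5N/2$ for $p=4$. It increases after that. For large $N$, quartic activations therefore minimize both the stored and the temporary resolution of a universal network.

## 6 Universality in Arbitrary Dimension

Section 6.1 gives an upper bound valid for every degree, and Section 6.2 improves it for large degree. Section 6.3 proves the lower bound. Section 6.4 combines the three.

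### 6.1 Halving a Monomial

We use Spencer's theorem in the form that allows any number of vectors.

**Lemma 6.1 ([Spe85], with the reduction in [LSV86]).** There is an absolute constant $\kappa$ such that for all $d,m$ and all $v_1,\dots,v_m\in[-1,1]^d$, some signs $\varepsilon_j\in\{\pm1\}$ satisfy $\|\sum_j\varepsilon_jv_j\|_\infty\le\kappa\sqrt d$.

Put $D=\lceil\kappa\sqrt d\rceil N$.

**Lemma 6.2 (Halving).**

- **Part 1.** A monomial wave of frequency $\eta$ is a product of two monomial waves whose frequencies have norm at most $(\|\eta\|_\infty+D)/2$.
- **Part 2.** If $M\ge D+N$, every monomial wave with frequency in $\Lambda_M$ is computable at bandwidth $M$.

*Proof.* Group the factors according to the signs from Lemma 6.1. The two groups have frequencies $(\eta\pm\delta)/2$ with $\|\delta\|_\infty\le D$. This proves Part 1.

For Part 2, induct on the number $m$ of factors. The case $m\le1$ is in Lemma 3.4. If both groups are nonempty, they are shorter monomial waves with frequencies in $\Lambda_M$. If one group is empty, then $\|\eta\|_\infty\le D$. In that case split off a single factor, which leaves a frequency of norm at most $D+N$. Either way, Lemma 3.4 multiplies the two parts. ∎

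### 6.2 Trading Bandwidth for Degree

**Lemma 6.3.** Suppose that:

- $M\ge N$;
- $p^{1/d}\ge66+9\sqrt d\,N/M$.

Then, for every list $\Xi$ in $\Lambda_N$, every $k$ with $\Xi k\in\Lambda_M$ is reachable.

*Proof.* We induct on $n=\|k\|_1$. The case $n\le1$ is immediate. For $n\ge2$, write $k=f_0+\dots+f_{n-1}$ with signed unit vectors $f_i$. Put $v_i=\Xi f_i$ and $\eta=v_1+\dots+v_{n-1}$, so that $\|\eta\|_\infty\le M+N\le2M$.

**Step 1: a path with few fractional coordinates.** Consider the polytope
$$\mathcal P=\Big\{(\lambda,s)\in[0,1]^{n-1}\times[0,1]:\ \sum_{i=1}^{n-1}\lambda_iv_i=s\eta\Big\}.$$
The all-zeros and all-ones points are vertices of $\mathcal P$. Join them by a path of adjacent vertices $(\lambda^t,s^t)$, for $t=0,\dots,T$.

There are $d$ equations, so a point with $f$ fractional coordinates lies in the relative interior of a face of dimension at least $f-d$. Thus a vertex has at most $d$ fractional coordinates, and the midpoint of an edge has at most $d+1$. In particular, adjacent vertices are equal and integral outside a set of at most $d+1$ coordinates.

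**Step 2: rounding.** Round the coordinates of $\lambda^t$ independently to $0$ or $1$, preserving their means. The result $\nu^t$ satisfies
$$\mathbb E\Big\|\sum_i(\nu_i^t-\lambda_i^t)v_i\Big\|_2^2=\sum_i\lambda_i^t(1-\lambda_i^t)\|v_i\|_2^2\le\frac{d^2N^2}4.$$
The first step uses independence, and the second uses Step 1 and $\|v_i\|_2^2\le dN^2$.

For each $t$, fix an outcome that meets this bound, and set $k^t=\sum_i\nu_i^tf_i$. Then:

- $k^0=0$ and $k^T=k-f_0$;
- $\|k^{t+1}-k^t\|_1\le d+1$;
- $\|k^t-k^{t'}\|_1\le n-1$ for all $t,t'$;
- $\|\Xi k^t\|_1\le2dM+d^{3/2}N/2$.

**Step 3: shortcuts.** Label the index $t$ by $\lfloor\Xi k^t/M\rfloor\in\mathbb Z^d$, rounding down in each coordinate. Labels have $\ell_1$ norm at most $d(3+\sqrt dN/(2M))$. By Fact 3.1, the number $Q$ of distinct labels satisfies
$$Q\le\big(8e+e\sqrt d\,N/M\big)^d.$$
If $t$ and $t'$ have the same label, then $k^{t'}-k^t$ has frequency in $\Lambda_M$. It is therefore reachable by induction.

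Start at $t=0$ and jump to the last index with the same label. If that index is not $T$, advance by one and repeat. No label is used twice. This writes $k$ as a sum of $f_0$, at most $Q$ reachable differences, and at most $(Q-1)(d+1)$ signed unit vectors. The number of terms is at most
$$(d+2)Q\le3^dQ\le\big(66+9\sqrt d\,N/M\big)^d\le p.$$
Hence $k$ is reachable. ∎

### 6.3 A Gap That No Layer Can Cross

We construct a list in which one exponent cannot take any value of modulus in $(d,pd]$ without leaving the band. A block enlarges exponents by a factor of at most $p$, so it cannot cross this interval.

**Lemma 6.4.** Suppose that:

- $N\ge4pd^{3/2}$;
- $N\le M\le\sqrt d\,N/(87p^{1/d})$.

Then some list of $d+1$ frequencies in $\Lambda_N$ has an unreachable relation.

*Proof.* Put $R=M/N$, so that $R\ge1$ and $2R\le\sqrt d$. Let $H$ be the $d\times d$ Hartley matrix with entries $H_{ab}=\cos(2\pi ab/d-\pi/4)$. Its entries lie in $[-1,1]$, and $H^\top H=(d/2)I$. Hence
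$$\|y\|_1\le\sqrt d\,\|y\|_2=\sqrt2\,\|Hy\|_2\le\sqrt{2d}\,\|Hy\|_\infty.\tag{2}$$

**Step 1: a real configuration.** We claim that some $v\in[-1,1]^d$ satisfies
$$\|jv+Hy\|_\infty>2R\quad\text{for all }y\in\mathbb Z^d\text{ and all integers }j\text{ with }d<|j|\le pd.\tag{3}$$
Choose $v$ uniformly at random. By symmetry it suffices to consider $j>0$. If $y$ violates (3), then $\|Hy\|_\infty\le2j$, so $\|y\|_1\le3j\sqrt d$ by (2). By Fact 3.1, at most $(8ej/\sqrt d)^d$ vectors $y$ satisfy this bound. Each violates (3) with probability at most $(2R/j)^d$. The total probability of failure is therefore at most
$$pd\Big(\frac{16eR}{\sqrt d}\Big)^d\le\Big(\frac{32e\,p^{1/d}R}{\sqrt d}\Big)^d\le\Big(\frac{32e}{87}\Big)^d<1.$$
The first step uses $d\le2^d$, and the second uses the upper bound on $M$. This proves the claim.

**Step 2: integer frequencies.** Let $\Xi$ be the matrix $N[v,H]$ with each entry rounded to a nearest integer. Its columns lie in $\Lambda_N$. For $k=(j,y)$,
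$$\|\Xi k/N-(jv+Hy)\|_\infty\le\|k\|_1/(2N).\tag{4}$$
Suppose that $d<|j|\le pd$ and $\Xi k\in\Lambda_M$. By (2) and (4),
$$\|k\|_1\le|j|+\sqrt{2d}\,\big(|j|+R+\|k\|_1/(2N)\big).$$
Since $R\le|j|$ and $N\ge\sqrt{2d}$, this gives $\|k\|_1\le8\sqrt d\,|j|\le2N$. Then (4) gives $\|jv+Hy\|_\infty\le R+1\le2R$, which contradicts (3). So no vector with frequency in $\Lambda_M$ has $d<|j|\le pd$.

**Step 3: an unreachable relation.** The vectors $0$ and $\pm e_i$ have $|j|\le d$. A sum of at most $p$ vectors with $|j|\le d$ has $|j|\le pd$. By Step 2 and induction, every reachable vector has $|j|\le d$.

The $d+1$ columns of $\Xi$ have a nonzero integer relation $(j,y)$. If $j=0$, then (2) and (4) give $\|y\|_1\le\|y\|_1/2$, which forces $y=0$. So $j\ne0$, and $(d+1)(j,y)$ is an unreachable relation. ∎

### 6.4 The Up-Sampling Law

**Theorem 6.5 (Universality in Dimension $d$).** There is an absolute constant $C$ such that, for all $d\ge1$, $p\ge2$ and $N\ge4pd^{3/2}$,
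$$\frac1{88}\Big(1+\frac{\sqrt d}{p^{1/d}}\Big)\le\frac{M^*(d,p,N)}N\le C\Big(1+\frac{\sqrt d}{p^{1/d}}\Big).$$
The upper bound holds for every $N\ge1$. The lower bound holds even for invariant targets with one input channel.

*Proof.* Put $q=p^{1/d}$. Lemma 6.4 and Theorem 4.4 give
$$M^*/N\ge\max\{1,\sqrt d/(87q)\}\ge(1+\sqrt d/q)/88.$$
The obstruction is a relation, so it applies already when $N'=0$.

For the upper bound, first let $q<132$. Lemmas 6.2 and 3.5 give
$$M^*\le D+N\le(2+132\kappa\sqrt d/q)N.$$
If $q\ge132$, then $M=\max\{N,\lceil18\sqrt dN/q\rceil\}$ satisfies the conditions of Lemma 6.3. Theorem 4.4 gives $M^*\le M\le(1+18\sqrt d/q)N$. ∎

Taking $M=N$ in Lemmas 6.3 and 6.4 also bounds the least degree that makes up-sampling unnecessary for every $N$. It lies between $(\sqrt d/87)^d$ and $\lceil(66+9\sqrt d)^d\rceil$.

## 7 Universality of Next-Scale Pyramids

We now let the output be much finer than the input, as in a coarse-to-fine generator. The halving lemma supplies a scale-by-scale factorization of the kind assumed in [CLL+25].

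**Theorem 7.1 (One Block per Scale).** Suppose that:

- $N'\ge N$ and $r=\lceil\log_2(N'/N)\rceil$;
- $M_j=D+2^jN$ for $j=0,\dots,r$;
- $F:\mathcal B_N^c\to\mathcal B_{N'}^{c'}$ is continuous and equivariant.

Then $F$ can be approximated uniformly on compact sets by maps
$$A\circ(\mathsf{AF}_r\circ\phi_{\rm up})\circ\cdots\circ(\mathsf{AF}_1\circ\phi_{\rm up})\circ\tau_0.$$
Here $\tau_0$ is a network of bandwidth $M_0$, and $\mathsf{AF}_j$ is a single block of bandwidth $M_j$. All convolutions outside $\tau_0$ are $1\times1$.

*Proof.* By Lemma 3.5, it suffices to compute the real and imaginary parts of a finite set $\mathcal W_r$ of monomial waves with frequencies in $\Lambda_{N'}\subseteq\Lambda_{M_r}$.

Since $(M_j+D)/2=M_{j-1}$, Part 1 of Lemma 6.2 factors each member of $\mathcal W_j$ into two monomial waves with frequencies in $\Lambda_{M_{j-1}}$. Let $\mathcal W_{j-1}$ be the set of these factors, for $j=r,\dots,1$. By Part 2, a network $\tau_0$ of bandwidth $M_0$ computes $\mathcal W_0$.

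The real and imaginary parts of $\mathcal W_j$ are quadratic polynomials in those of $\mathcal W_{j-1}$, and they are fixed by $P_{M_j}$. By (1), they are computed by one up-interpolation, one block and a matrix $W'$. This matrix commutes with up-interpolation, so it can be absorbed into the next block or into $A$. Each stage is exact, so no error accumulates across scales. ∎

For $p=2$, a block at most doubles the highest frequency. Any universal pyramid of this form therefore needs at least $\log_2(N'/M_0)$ stages, and $r$ is optimal up to an additive $O(\log(d+1))$.

## 8 Conclusion

Alias-free networks are universal at a resolution that depends on neither the target nor the accuracy. Images need no up-sampling between blocks. Volumes need a factor of exactly two with quadratic activations, and none with quartic ones. In general the factor is $\Theta(1+\sqrt d\,p^{-1/d})$.

Our lower bounds concern uniform approximation and use inputs with sparse spectra. They do not rule out small average error under a distribution that avoids such inputs. We have not bounded the network size needed for a given accuracy. The exact thresholds for $d\ge4$, and their order when $N<4pd^{3/2}$, remain open in general.
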